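\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{One Draw at a Time: A Short Proof of the\\ Lipschitz Branched Rollout Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning often evaluates a policy on short rollouts of a learned model that branch off real data. Tan, Qu, Xiong and Zhang bounded the resulting error in the return for Lipschitz models and policies, with model bias and policy shift measured in Wasserstein distance. We prove their branched rollout bound by a one-paragraph replacement argument and a geometric sum. The argument changes one sampled state or action at a time, and uses nothing about the Wasserstein distance beyond its definition. It needs no regularity of the learned model or the data-collecting policy, and it gives the exact worst-case error. It also yields their full rollout bound, with one misprinted constant corrected.
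\end{abstract}

\section{Introduction}

A learned model supplies cheap training data, but its errors accumulate along a trajectory. A common remedy is to start from states visited by an earlier policy and run the model for only $k$ steps \citep{janner2019}. The estimated return then suffers from both model bias and policy shift. The main theorem of \citet[Theorem 2]{tan2020}, which supports their algorithm MEMB, bounds the combined error under Lipschitz assumptions.

Their proof extends that of \citet{asadi2018} and goes through six lemmas. Using Kantorovich--Rubinstein duality, it bounds the distance between two state-action distributions, then between two one-step kernels, and then by induction between two $n$-step distributions. Finally it restarts the induction at the branch point.

Our starting point is that none of these distributions has to be compared. A trajectory is a sequence of random draws $a_0,s_1,a_1,\dots$, some of which come from the wrong source. If we correct the wrong draws \emph{from last to first}, then everything after the draw being corrected is a composition of Lipschitz maps. The reward is therefore a Lipschitz function of that single draw, and the one-step hypothesis applies to it directly. This differs from the existing arguments in three ways.
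\begin{itemize}
\item No Wasserstein distance is ever estimated. We need neither duality, nor the triangle inequality for this distance, nor a contraction lemma for distributions.
\item There is no recursion to solve. We also avoid the other standard route, which needs a telescoping identity for value functions \citep{luo2019} and a theorem that the value function is Lipschitz \citep{rachelson2010}.
\item The branch point needs no separate treatment. It only decides which terms of one geometric series are present.
\end{itemize}

\textbf{Contributions:} We give a self-contained proof of the branched rollout bound with its original constants, and obtain optimal constants from the same argument (Theorem \ref{thm:branch}). Three points in the original statements need care. First, the branched return is not defined by a formula, and the text and the proof suggest different definitions. We cover both. Second, the Lipschitz constant of the policy has to be understood as it is used in the original proof, since the theorem is otherwise false. Third, the companion bound for full rollouts \citep[Theorem 1]{tan2020} is false as printed, because one constant differs from the one derived in its proof. We prove the derived version (Theorem \ref{thm:full}). The counterexamples are in Section \ref{sec:examples}.

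\textbf{Related work:} Exchanging random variables one at a time is the method of \citet{lindeberg1922}, and fixing the noise of a trajectory is familiar from reparameterized reinforcement learning \citep{wang2019}. Our contribution is the short proof obtained by combining them. Appendix \ref{app:related} compares it with the closest arguments.

\section{Preliminaries}

This section fixes the notation and the hypotheses.

\subsection{MDP}

We consider a Markov decision process with separable metric spaces $(\mathcal S,d_{\mathcal S})$ of states and $(\mathcal A,d_{\mathcal A})$ of actions, transition kernel $p$, known reward $r$ and discount $\gamma\in[0,1)$. The space $\mathcal S\times\mathcal A$ carries any metric $d$ that induces the product topology and satisfies $d((s,a),(s,a'))\le d_{\mathcal A}(a,a')$. The maximum, Euclidean and sum metrics all qualify.

We write $\hat p$ for the learned kernel, $\pi$ for the current policy and $\pi_D$ for the data-collecting policy. All trajectories have the same distribution of $s_0$. The \emph{true return} is $\eta(\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)$ under $\pi$ and $p$. We take it to be well defined, meaning that $\mathbb E\sum_t\gamma^t|r(s_t,a_t)|<\infty$. The \emph{model return} $\hat\eta(\pi)$ is the same quantity with $\hat p$ in place of $p$.

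\textbf{Notation:} The Wasserstein distance $W(\mu,\nu)$ is the infimum of the expected distance between $X$ and $Y$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. If $h$ is bounded and $L$-Lipschitz, then $|h(X)-h(Y)|$ is at most $L$ times the distance between $X$ and $Y$, so
\begin{equation}\label{eq:W}
\Big|\int h\,d\mu-\int h\,d\nu\Big|\le L\,W(\mu,\nu).
\end{equation}
A \emph{random map} is a measurable function of its argument and of a noise variable whose law does not depend on the argument. We use the convention $0^0=1$.

\subsection{Lipschitz Model and Policy}

We assume the following throughout.
\begin{itemize}
\item[(A1)] The reward is $K_r$-Lipschitz, and $p(\cdot|s,a)$ is the law of $f_m(s,a)$ for a random $K_m$-Lipschitz map $f_m$.
\item[(A2)] $\pi(\cdot|s)$ is the law of $f_\pi(s)$ for a random map $f_\pi$ such that $F(s):=(s,f_\pi(s))$ is $K_\pi$-Lipschitz.
\item[(A3)] $W(p(\cdot|s,a),\hat p(\cdot|s,a))\le\epsilon_m$ and $W(\pi(\cdot|s),\pi_D(\cdot|s))\le\epsilon_\pi$ for all $s,a$.
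\end{itemize}
We put $\bar K=K_\pi K_m$ and $q=\gamma\bar K$. When $q<1$ we also put
\[
C=\frac{K_r}{(1-\gamma)(1-q)}.
\]

These are the hypotheses used by \citet{tan2020}, without their requirement that $\hat p$ be Lipschitz. They describe $K_\pi$ as a Lipschitz constant of $f_\pi$ and do not specify $d$. What they use, in step (2) of the proof of their Lemma 2, is that $h\circ F$ is $K_\pi$-Lipschitz whenever $h$ is $1$-Lipschitz. Taking $h=d(\cdot,F(s))$ shows that this is exactly (A2). The two descriptions of $K_\pi$ agree for $d=\max(d_{\mathcal S},d_{\mathcal A})$ when $K_\pi\ge1$, and for $d=\max(K_\pi d_{\mathcal S},d_{\mathcal A})$ when $K_\pi>0$. For the sum metric, an $L$-Lipschitz $f_\pi$ gives $K_\pi=1+L$. Section \ref{sec:examples} shows that (A2) cannot be dropped.

\section{Replacement Schedules}\label{sec:schedules}

We now put full and branched rollouts in a common form. The reward at time $t$ is produced from $s_0$ by the draws
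\[
a_0,\ s_1,\ a_1,\ \dots,\ s_t,\ a_t .
\]
A draw is \emph{true} if it comes from $\pi$ or $p$, and \emph{replaced} if it comes from $\pi_D$ or $\hat p$. We say that $s_i$ and $a_i$ have \emph{time} $i$ and \emph{age} $n=t-i$.

A \emph{schedule} consists of two sets $I,J$ of pairs $(i,n)$ of nonnegative integers, with $i\ge1$ in $J$. For the reward at time $t$, it replaces $a_i$ when $(i,t-i)\in I$ and replaces $s_i$ when $(i,t-i)\in J$. Writing $\mathbb E_t$ for the resulting expectation, we define its return as
\[
\eta^{I,J}=\sum_{t\ge0}\gamma^t\,\mathbb E_t\,r(s_t,a_t).
\]
The true return replaces nothing. The model return replaces every state after $s_0$ and no action. For an integer $k\ge0$, there are two versions of the $k$-step branched return.

\textbf{Rollout first:} We run $(\pi,\hat p)$ for $k$ steps and $(\pi_D,p)$ afterwards. Thus $I=\{i\ge k\}$ and $J=\{1\le i\le k\}$, and we call the return $\eta^{\rm first}$. This is the quantity estimated in the proof of \citet{tan2020}, which charges the model error to the first $k$ transitions and the policy error to the times from $k$ on.

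\textbf{Rollout last:} For the reward at time $t$, we run $(\pi_D,p)$ until the state at time $\max(t-k,0)$ is reached, and $(\pi,\hat p)$ from there. Thus $I=\{n>k\}$ and $J=\{i\ge1,\ n<k\}$, and we call the return $\eta^{\rm last}$. This follows the verbal description of a rollout that starts from a state visited by $\pi_D$. It is also how \citet{hiraoka2021} read the analysis of \citet{janner2019}.

\section{Theoretical Analysis}

Both results below come from one estimate, proved in Appendix \ref{app:proof}: a replaced action of time $i$ and age $n$ costs at most $K_r\epsilon_\pi\gamma^iq^n$, and a replaced state costs at most $K_rK_\pi\epsilon_m\gamma^iq^n$. We begin with the full rollout.

\begin{theorem}\label{thm:full}
Assume (A1)--(A3) and $\gamma\bar K<1$. Then
\[
|\eta(\pi)-\hat\eta(\pi)|\le C\gamma K_\pi\epsilon_m .
\]
\end{theorem}

The proof of Theorem 1 in \citet{tan2020} arrives at the weaker bound $2C\epsilon_\pi+C\gamma K_\pi\epsilon_m$. Their statement has $\bar K$ in place of $K_\pi$ in the last term. That version follows from Theorem \ref{thm:full} when $K_m\ge1$, and fails when $K_m<1$ (Section \ref{sec:examples}). We turn to their main theorem, which is inequality \eqref{eq:main} below.

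\begin{theorem}\label{thm:branch}
Assume (A1)--(A3) and $\gamma\bar K<1$. For every integer $k\ge0$,
\begin{align}
|\eta(\pi)-\eta^{\rm first}|&\le C\big[\gamma^k\epsilon_\pi+\gamma(1-\gamma^k)K_\pi\epsilon_m\big],\label{eq:first}\\
|\eta(\pi)-\eta^{\rm last}|&\le C\big[q^{k+1}\epsilon_\pi+\gamma(1-q^k)K_\pi\epsilon_m\big].\label{eq:last}
\end{align}
In particular, if $\bar K<1$ and $\eta^{\rm branch}$ is either of these returns, then
\begin{equation}\label{eq:main}
|\eta(\pi)-\eta^{\rm branch}|\le K_rA_k\epsilon_\pi+K_rB_k\epsilon_m,
\end{equation}
where
\begin{align*}
A_k&=\frac{\gamma^{k+1}\bar K}{(1-\gamma)(1-\gamma\bar K)}+\frac{\gamma^k}{1-\gamma},\\
B_k&=\frac{K_\pi(1-\gamma^k)}{(1-\bar K)(1-\gamma)}
-\frac{K_\pi(1-(\gamma\bar K)^k)}{(1-\gamma\bar K)(1-\bar K)}
+\frac{\gamma^kK_\pi(1-\bar K^k)}{(1-\bar K)(1-\gamma)}.
\end{align*}
\end{theorem}

The proof also explains the original constants. The policy term of \eqref{eq:main} equals that of \eqref{eq:first}, and its model term equals that of \eqref{eq:last}. Each is the larger of the two possibilities.

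\section{Examples}\label{sec:examples}

The examples here answer two questions: (1) Can the bounds be improved? (2) Are our clarifications of the original statements necessary? They are not used in the proofs. We take $\gamma>0$.

\textbf{The bounds are attained:} Given constants with $K_\pi>0$ and $q<1$, let $\mathcal S=\mathcal A=\mathbb R$, $s_0=0$, $r(s,a)=K_ra$ and
\[
d((s,a),(s',a'))=\max\{\min(1,K_\pi)|s-s'|,\ |a-a'|\}.
\]
Let $\pi$ and $\pi_D$ choose $K_\pi s$ and $K_\pi s+\epsilon_\pi$. Let $p$ and $\hat p$ move to $K_ma$ and $K_ma+\epsilon_m$. Then (A1)--(A3) hold, $\hat p$ and $\pi_D$ have the same Lipschitz constants as $p$ and $\pi$, and $\eta(\pi)=0$. With $a_{-1}=0$, every schedule gives
\[
a_i=\bar Ka_{i-1}+\epsilon_\pi\mathbf 1\{a_i\text{ replaced}\}+K_\pi\epsilon_m\mathbf 1\{s_i\text{ replaced}\}.
\]
A replaced action or state of age $n$ therefore adds exactly $K_r\bar K^n\epsilon_\pi$ or $K_r\bar K^nK_\pi\epsilon_m$ to the reward. Hence equality holds in Lemma \ref{lem:replace} of Appendix \ref{app:proof}, and so in Theorem \ref{thm:full}, \eqref{eq:first} and \eqref{eq:last}.

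\textbf{The printed full rollout bound fails:} In the same example with $\epsilon_\pi=0$, the printed bound is $K_m$ times the actual error. For $\gamma=K_m=1/2$ and $K_\pi=K_r=\epsilon_m=1$, the error is $4/3$ and the printed bound is $2/3$.

\textbf{The clock cannot restart at the branch:} One might instead draw the \emph{initial} state of the branched return from the discounted state distribution of $\pi_D$. Then \eqref{eq:main} is false. Take the same example with $\bar K<1$, $\epsilon_m=0$ and the other constants positive. All rewards are nonnegative, and the first has a positive mean that does not depend on $k$. The right side of \eqref{eq:main}, however, tends to $0$ as $k\to\infty$.

\textbf{Assumption (A2) is necessary:} Take any spaces, any metric $d$, any deterministic policy $\pi=\pi_D$ and any two states $u,v$. Let $p$ always move to $u$, let $\hat p$ always move to $v$, and let $r=d(\cdot,F(u))$. Here $K_m=\epsilon_\pi=0$, $K_r=1$ and $\epsilon_m=d_{\mathcal S}(u,v)$. For either branched return, the limit of \eqref{eq:main} as $k\to\infty$ is
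\[
\frac{\gamma}{1-\gamma}\,d(F(u),F(v))\le\frac{\gamma}{1-\gamma}\,K_\pi\,d_{\mathcal S}(u,v).
\]
So if \eqref{eq:main} holds for a deterministic policy in all admissible environments, then $F$ must be $K_\pi$-Lipschitz.

\appendix

\section{Related work}\label{app:related}

The only earlier proof of \eqref{eq:main} that we know is that of \citet{tan2020}. Proofs of neighboring bounds can be grouped by the object they follow through time.

The first group follows \emph{distributions}. \citet{asadi2018} prove the single-action case of Theorem \ref{thm:full} by duality and induction. The range $\gamma\bar K<1$, the use of only one model's Lipschitz constant, and tightness for linear systems all appear there, and our linear example extends theirs. \citet{fan2020} and \citet{metelli2024} compare discounted occupancy measures through their fixed-point equations. Closest to our argument is the Markov chain perturbation bound of \citet[Theorem 3.1]{rudolf2018}, which also exchanges one transition at a time. It compares two time-homogeneous chains and carries each error forward by contraction in Wasserstein distance. Since we fix the noise and look at a single reward, that step becomes a composition of Lipschitz maps.

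The second group follows \emph{value functions}. \citet{luo2019}, adapting \citet{kakade2002}, write the error in the return as a sum of one-step errors tested against a value function, which they assume to be Lipschitz. That property can be proved from the Bellman equation \citep{rachelson2010,asadi2018}. Together with a time-dependent version of the identity that allows both kinds of error, it would give \eqref{eq:first}. Our lemma shares the telescoping idea, but one finite replacement does the work of both ingredients. It also covers $\eta^{\rm last}$, in which different rewards come from different processes.

The third group follows \emph{pairs of trajectories}. \citet[Lemma 1]{timor2026} obtain the constant of Theorem \ref{thm:full}, with $K_\pi=1+L$, for deterministic dynamics and an $L$-Lipschitz policy. \citet{wang2019} allow noise, but assume that the two transition maps are close for every value of it. Under (A3) only the laws are close, so this route would first need a measurable choice of couplings. We never couple a true draw with a replaced one along a trajectory.

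The analysis of branched rollouts originates with \citet{janner2019}, who use total variation. \citet{hiraoka2021} and \citet{fan2020} question that analysis and prove different bounds for other definitions of the branched return. In particular, Fan and Ramadge object to a policy error that vanishes as $k\to\infty$. Our example with a restarted clock is an instance of their objection.

\section{Proof}\label{app:proof}

We prove one lemma and read off both theorems. The only fact used about $W$ is \eqref{eq:W}.

\begin{lemma}\label{lem:replace}
Assume (A1)--(A3) and $q<1$. Every schedule satisfies
\[
|\eta(\pi)-\eta^{I,J}|\le K_r\epsilon_\pi\sum_{(i,n)\in I}\gamma^iq^n+K_rK_\pi\epsilon_m\sum_{(i,n)\in J}\gamma^iq^n .
\]
\end{lemma}

\begin{proof}
Let $r$ be bounded, and fix $t$. Turn the replaced draws among $a_0,s_1,\dots,s_t,a_t$ into true ones, one at a time, from last to first. When we reach a draw of time $i$ and age $n$, all later draws are already true, so they can be generated by fresh independent copies of $f_m$ and $F$. Condition on these maps and on the earlier draws, whose joint law the exchange does not affect. Then $r(s_t,a_t)=h(s_i,a_i)$, where $h$ is $r$ composed with $n$ maps of the form $F\circ f_m$, and so is $K_r\bar K^n$-Lipschitz. If the draw is $a_i$, apply \eqref{eq:W} to $h(s_i,\cdot)$. If it is $s_i$, apply \eqref{eq:W} to $h\circ F$, with the copy of $F$ that generates $a_i$. By (A3), the conditional expectation of $r(s_t,a_t)$, and hence its expectation, changes by at most
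\[
K_r\bar K^n\epsilon_\pi\qquad\text{or}\qquad K_r\bar K^nK_\pi\epsilon_m,
\]
respectively. Multiply by $\gamma^t$, note that $\gamma^t\bar K^n=\gamma^iq^n$, and sum over the exchanges and over $t$. This is the claim.

For unbounded $r$, truncation preserves the Lipschitz bound. The claim for $\min(|r|,N)$ and monotone convergence give $\sum_t\gamma^t\mathbb E_t|r(s_t,a_t)|<\infty$. The claim for $r$ clipped to $[-N,N]$ then passes to the limit by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:full} and \ref{thm:branch}]
Each set in Section \ref{sec:schedules} is a product of a range of $i$ and a range of $n$, so its sum in Lemma \ref{lem:replace} is a product of two geometric sums. After multiplication by $(1-\gamma)(1-q)$, the values are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Return & $I$ & Sum over $I$ & $J$ & Sum over $J$\\
\midrule
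$\hat\eta(\pi)$ & $\emptyset$ & $0$ & $i\ge1$ & $\gamma$\\
$\eta^{\rm first}$ & $i\ge k$ & $\gamma^k$ & $1\le i\le k$ & $\gamma(1-\gamma^k)$\\
$\eta^{\rm last}$ & $n>k$ & $q^{k+1}$ & $i\ge1,\ n<k$ & $\gamma(1-q^k)$\\
\bottomrule
\end{tabular}
\end{center}
The three rows give Theorem \ref{thm:full}, \eqref{eq:first} and \eqref{eq:last}.

If $\bar K<1$, then $q\le\gamma$, so the right sides of \eqref{eq:first} and \eqref{eq:last} are both at most
\[
C\big[\gamma^k\epsilon_\pi+\gamma(1-q^k)K_\pi\epsilon_m\big].
\]
This is exactly the right side of \eqref{eq:main}. Indeed,
\[
A_k=\frac{\gamma^kq+\gamma^k(1-q)}{(1-\gamma)(1-q)}=\frac{\gamma^k}{(1-\gamma)(1-q)},
\]
and adding the first and third terms of $B_k$ gives
\[
B_k=\frac{K_\pi(1-q^k)}{1-\bar K}\Big(\frac1{1-\gamma}-\frac1{1-q}\Big)=\frac{\gamma(1-q^k)K_\pi}{(1-\gamma)(1-q)}.\qedhere
\]
\end{proof}

\end{document}
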